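# Taking Turns at Individual Representation: Optimal Guarantees for Voter Interval Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual representation (IR) entitles every member of a cohesive group of voters to a number of approved committee members proportional to the size of the group. These entitlements cannot always be met at once. We ask how many of them can be met, and whether voters can take turns. On candidate interval profiles, no constant fraction of the voters can be guaranteed their entitlement. On voter interval profiles, one committee can always fully represent half of the voters, and there are always three committees, each providing proportional justified representation, such that every voter is fully represented in one of them. Both bounds are optimal in the worst case. For voter interval profiles we also determine the exact effect of dividing all entitlements by a factor $\alpha\in(1,2)$ and rounding down. The fraction of voters that one committee can be guaranteed to represent is $\alpha/2$. The probability that a lottery can guarantee to every voter is a step function: it equals $s/(3s-1)$ for $1+\frac1{s+1}\le\alpha<1+\frac1s$ and $s=1,2,\dots$. Our constructions run in polynomial time, and no constant additive slack improves the bounds.

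## 1 Introduction

In approval-based committee voting, $n$ voters report the candidates they approve, and $k$ candidates are elected (Lackner and Skowron, 2023). The standard proportionality axioms for this setting protect groups of voters (Aziz et al., 2017; Sánchez-Fernández et al., 2017). Brill, Israel, Micha, and Peters (2025) proposed to protect each member of such a group. They assign to voter $i$ an entitlement $f_i$, the largest $\ell$ for which she belongs to a group of at least $\ell n/k$ voters with $\ell$ commonly approved candidates. A committee provides *individual representation (IR)* if every voter $i$ approves at least $f_i$ of its members.

IR committees need not exist. Brill et al. respond by lowering all entitlements: a committee provides $(\alpha,\beta)$-IR if every voter $i$ approves at least $(f_i-\beta)/\alpha$ of its members. They show that no constants $\alpha,\beta$ work on *candidate interval* profiles. On *voter interval* profiles, $(2,4)$-IR is always attainable, and the factor $2$ cannot be improved.

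This way of resolving the conflict promises nobody her actual entitlement. In this paper, we keep the entitlements and give up on meeting them simultaneously. This leads to two questions. *How many voters can one committee fully represent?* And if the committee is drawn by lot, or changes from term to term, *how often can each voter be fully represented?*

For candidate interval profiles, a simple example rules out any constant guarantee. For voter interval profiles, we answer both questions exactly: one committee can fully represent half of the voters, and every voter can be fully represented one third of the time. The latter is achieved by rotating among three committees, each of which provides proportional justified representation.

We then determine the whole trade-off between these results and the factor $2$ of Brill et al. If entitlements are divided by $\alpha\in[1,2)$, the optimal fraction of voters is $\alpha/2$. The optimal probability behaves quite differently. As $\alpha$ decreases from $2$ to $1$, it takes the values $\frac12,\frac25,\frac38,\frac4{11},\dots$, with jumps at $\alpha=\frac32,\frac43,\frac54,\dots$. These values come from the Andrásfai graphs (Andrásfai, 1964), which turn out to describe the worst possible patterns of incompatible entitlements.

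To our knowledge, neither question has been studied before. The closest work besides that of Brill et al. is by Chingoma et al. (2026). They maximize the number of candidates with at least $n/k$ supporters all of whom are represented at least once, and they show that this problem is hard in general and tractable on both interval domains. We instead count voters, demand their full entitlements, and seek guarantees that hold for every election in the domain. Ai and Tao (2026) study the complexity of strong and average justified representation. Lotteries over committees are considered by Aziz et al. (2023) and, on structured domains, by Avramidis et al. (2026). Their ex-ante guarantees concern expected utilities, whereas ours concern the probability of reaching an entitlement. Our two relaxations have counterparts in other settings: Hosseini and Searns (2021) give maximin shares to a fraction of the agents, and Harris et al. (2019) serve each client of a clustering problem with a prescribed probability.

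## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. An *election* $(A,k)$ has a set $N=[n]$ of voters, a set $C$ of candidates, an approval set $A_i\subseteq C$ for each voter $i$, and a committee size $k\in[|C|]$. A *committee* is a set $W\subseteq C$ with $|W|\le k$. All our guarantees survive adding candidates, so committees can be filled up to size exactly $k$. A *lottery* is a probability distribution over committees.

For $S\subseteq C$, let $N(S)=\{i\in N: S\subseteq A_i\}$. The *entitlement* of voter $i$ is
$$f_i=\max\{|S| : S\subseteq A_i,\ |N(S)|\ge |S|\cdot n/k\},$$
and $S_i^*$ denotes a set attaining this maximum.

A group $V\subseteq N$ is *$\ell$-cohesive* if $|V|\ge \ell n/k$ and $|\bigcap_{i\in V}A_i|\ge\ell$. A committee $W$ provides *proportional justified representation (PJR)* if $|W\cap\bigcup_{i\in V}A_i|\ge\ell$ for every $\ell$ and every $\ell$-cohesive group $V$.

We use two domain restrictions due to Elkind and Lackner (2015).

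**Definition 1 (Interval Domains).** A profile satisfies *voter interval (VI)* if the voters can be ordered so that the supporters of each candidate are consecutive. It satisfies *candidate interval (CI)* if the candidates can be ordered so that each approval set is consecutive.

For a VI profile, a suitable order can be found in polynomial time (Elkind and Lackner, 2015), and we assume that it is $1,\dots,n$. Every set $N(S)$ is then an interval of voters. Hence $f_i$ and $S_i^*$ can be computed in polynomial time by trying all such intervals (Brill et al., 2025). In statements about running time, $\alpha$ is rational.

## 3 Partial Individual Representation

We apply the requirements of Brill et al. to one voter at a time.

**Definition 2 (Represented Voters).** Let $\alpha\ge1$ and $\beta\ge0$. A committee $W$

- *fully represents* voter $i$ if $|W\cap A_i|\ge f_i$;
- *$\alpha$-represents* voter $i$ if $|W\cap A_i|\ge\lfloor f_i/\alpha\rfloor$;
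- *$(\alpha,\beta)$-represents* voter $i$ if $\alpha|W\cap A_i|+\beta\ge f_i$.

Full representation is the same as $1$-representation, and $\alpha$-representation implies $(\alpha,\alpha)$-representation. Our positive results provide $\alpha$-representation. Our negative results hold for $(\alpha,\beta)$-representation with any constant $\beta$.

In the inapproximability example of Brill et al., only a small fraction of the voters is left out. Changing the group sizes in that example shows that almost all voters may have to be left out.

**Proposition 1.** *For all $\alpha\ge1$, $\beta\ge0$, and $\varepsilon\in(0,1)$, there is a CI election in which every committee $(\alpha,\beta)$-represents at most $\varepsilon n$ voters. Consequently, under every lottery, some voter is $(\alpha,\beta)$-represented with probability at most $\varepsilon$.*

*Proof.* Let $\ell=\lfloor\beta\rfloor+1$, let $k\ge2\ell/\varepsilon$, and let $n\ge 2k/\varepsilon$ be a multiple of $k$. Let $\ell n/k$ voters approve all candidates, and give the other voters pairwise disjoint approval sets of size $\ell$. This profile satisfies CI, and $f_i\ge\ell>\beta$ for all $i$. A voter can therefore only be $(\alpha,\beta)$-represented if she approves some committee member. This holds for at most $\ell n/k+k\le\varepsilon n$ voters. The statement about lotteries follows by averaging. ∎

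We therefore turn to VI profiles. Since about half of every entitlement can be met there, one might expect that alternating between two committees gives each voter her full entitlement every other term. This is false.

**Example 1.** Let $n=15$ and $k=5$. Two candidates are approved by voters $1,\dots,6$, four by voters $2,\dots,13$, four by voters $3,\dots,14$, and two by voters $10,\dots,15$. Then $f_1=f_{15}=2$ and $f_2=f_8=f_{14}=4$. Any two neighbors on the cycle $1,8,15,2,14,1$ have disjoint approval sets and entitlements summing to at least $6$. Hence a committee fully represents at most two of these five voters, and three committees are needed.

**Definition 3 (Optimal Guarantees).** For $\alpha\ge1$, let $\sigma(\alpha)$ be the supremum of all $\gamma$ for which there is a $\beta\ge 0$ such that every VI election has a committee that $(\alpha,\beta)$-represents at least $\gamma n$ voters. Let $\rho(\alpha)$ be the supremum of all $\gamma$ for which there is a $\beta\ge0$ such that every VI election has a lottery that $(\alpha,\beta)$-represents each voter with probability at least $\gamma$.

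The $(2,4)$-IR theorem of Brill et al. gives $\sigma(\alpha)=\rho(\alpha)=1$ for $\alpha\ge2$. Our main result determines all remaining values.

**Theorem 2.** *For $1\le\alpha<2$, we have $\sigma(\alpha)=\alpha/2$. Moreover, $\rho(1)=1/3$, and for every integer $s\ge1$,*
$$\rho(\alpha)=\frac{s}{3s-1}\qquad\text{if}\qquad 1+\frac1{s+1}\le\alpha<1+\frac1s .$$
*All these values can be guaranteed on VI elections with $\alpha$-representation.*

| $\alpha$ | $1$ | $\cdots$ | $[\frac65,\frac54)$ | $[\frac54,\frac43)$ | $[\frac43,\frac32)$ | $[\frac32,2)$ |
|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | $\frac13$ | $\cdots$ | $\frac4{11}$ | $\frac38$ | $\frac25$ | $\frac12$ |

*Table 1: The probability of $\alpha$-representation that can be guaranteed to every voter on VI profiles.*

## 4 Voter Interval Profiles

This section proves Theorem 2. We first bound the number of seats needed to represent a given set of voters. We then show how to choose such sets for a single committee and for a rotation, following each construction with a matching impossibility result.

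### 4.1 Claims and Conflicts

Fix a VI election. We place the voters on the real interval $[0,k]$, so that one unit of length corresponds to one seat. Voter $i$ occupies the *cell* $Q_i=[(i-1)k/n,\ ik/n]$, and a candidate *covers* all points in the cells of its supporters. If $x$ is an interior point of $Q_i$, then the candidates covering $x$ are exactly those in $A_i$. We write $\lambda$ for length (Lebesgue measure).

A *claim* is a closed interval $J\subseteq[0,k]$ of positive integer length, together with a set $S(J)$ of $\lambda(J)$ candidates, each of which covers all of $J$. We work with a fixed list of claims, built as follows.

For each voter $i$ with $f_i\ge1$, the cells of $N(S_i^*)$ form an interval of length at least $f_i$ that contains $Q_i$. Write this interval as a union of at most $k$ closed intervals of length $f_i$, and make each of them a claim with candidate set $S_i^*$. List all these claims by non-increasing length, breaking ties arbitrarily. Then delete every claim that is contained in the union of its predecessors. From now on, "claim" means a surviving claim, and *earlier* and *later* refer to this list.

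A point is *claimed* if it lies in some claim. For a claimed point $x$, let $J(x)$ be the earliest claim containing it. The *block* of a claim $J$ is the nonempty set $P(J)=\{x: J(x)=J\}$.

**Observation 3.**

1. *An interior point $x$ of $Q_i$ is claimed if and only if $f_i\ge1$. In this case, $\lambda(J(x))\ge f_i$.*
2. *No claim is contained in another claim.*

*Proof.* Every claim lies within the cells of some set $N(S_j^*)$ with $f_j\ge1$, and all voters in such a set have positive entitlement. Conversely, if $f_i\ge1$, the original list has a claim of length $f_i$ containing $x$, and the first claim containing $x$ is not deleted. This proves (1). For (2), suppose that $J\subseteq K$. If $K$ is earlier, then $J$ was deleted. If $K$ is later, then $\lambda(K)\le\lambda(J)$, so the intervals coincide and $K$ was deleted. ∎

We want to pay for the representatives of a point $x$ with the interval $J(x)$. Two points may then need the same money. This is harmless if the candidates bought for one of them also cover the other. The following definition captures the remaining case.

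**Definition 4 (Conflict).** Two claimed points $x,y$ are *in conflict* if $J(x)\cap J(y)\ne\emptyset$, but $x\notin J(y)$ and $y\notin J(x)$. Their *overlap* is $J(x)\cap J(y)$.

The overlap lies strictly between $x$ and $y$. For a set $X$ of claimed points, let $U(X)=\bigcup_{x\in X}J(x)$, and let $O(X)\subseteq U(X)$ be the union of the overlaps of all conflicting pairs in $X$. Both sets are finite unions of intervals, and both are monotone in $X$.

> **Algorithm 1: Representing a finite set $X$ of claimed points**
>
> 1. $W\gets\emptyset$
> 2. **for** $x\in X$, ordered from the latest claim $J(x)$ to the earliest, **do**
> 3. &emsp;**while** fewer than $\lfloor\lambda(J(x))/\alpha\rfloor$ members of $W$ cover $x$ **do**
> 4. &emsp;&emsp;add a candidate from $S(J(x))\setminus W$ to $W$
> 5. **return** $W$

**Lemma 4.** *Let $\alpha\ge1$. Algorithm 1 returns a set $W$ with*
$$|W|\le\frac{\lambda(U(X))+\lambda(O(X))}{\alpha}$$
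*such that $|W\cap A_i|\ge\lfloor f_i/\alpha\rfloor$ whenever $X$ contains an interior point of $Q_i$.*

*Proof.* All $\lambda(J(x))$ candidates in $S(J(x))$ cover $x$, so line 4 can always be executed. The guarantee for the voters follows from Observation 3.

To bound $|W|$, we regard
$$\Omega=(U(X)\times\{1\})\cup(O(X)\times\{2\})$$
as a supply of money of total amount $\lambda(U(X))+\lambda(O(X))$. Each $x\in X$ has access to a set $F(x)\subseteq\Omega$ that contains one copy of each $v\in J(x)$. This copy is $(v,2)$ if $v\in O(X)$ and $v<x$, and it is $(v,1)$ otherwise. Thus $F(x)$ has measure $\lambda(J(x))$. If $x<y$ are in conflict, then $x$ uses the first copy of their overlap and $y$ uses the second, so $F(x)\cap F(y)=\emptyset$.

Whenever a candidate is added for $x$, we spend a previously unspent part of $F(x)$ of measure $\alpha$. It suffices to show that this is always possible.

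Suppose that part of $F(x)$ has already been spent on a candidate $c$ that was added for a point $y$. Then $F(x)\cap F(y)\neq\emptyset$, so $J(x)$ and $J(y)$ intersect and $x,y$ are not in conflict. If $J(y)=J(x)$, then $x\in J(y)$. Otherwise $J(y)$ is later than $J(x)$, which gives $y\notin J(x)$, and again $x\in J(y)$. In both cases, $c$ covers $x$. When a candidate is about to be added for $x$, the spent part of $F(x)$ therefore has measure at most
$$\alpha\bigl(\lfloor\lambda(J(x))/\alpha\rfloor-1\bigr)\le\lambda(J(x))-\alpha .\qquad ∎$$

The use of separate budgets for the two directions is inspired by the two rounds in the algorithm of Brill et al. The point of Lemma 4 is that the second budget is needed only on the overlaps of conflicts.

### 4.2 A Single Committee

**Theorem 5.** *Let $1\le\alpha<2$. For every VI election, one can find in polynomial time a committee that $\alpha$-represents either all voters or at least $\alpha n/2$ voters with positive entitlement. In particular, some committee fully represents at least half of the voters.*

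*Proof.* Let $\tau=\alpha k/2$. If the claimed points have total length at most $\tau$, we apply Lemma 4 to the midpoints of all cells $Q_i$ with $f_i\ge1$. This $\alpha$-represents all voters with at most $2\tau/\alpha=k$ candidates.

Otherwise, we construct a set $X$ of claimed points with
$$\lambda(X)\ge\tau\qquad\text{and}\qquad\lambda(U(X))+\lambda(O(X))\le2\tau. \tag{1}$$
This suffices: $X$ meets the interiors of at least $\tau n/k=\alpha n/2$ cells, and we can apply Lemma 4 to one point of $X$ from each of these interiors.

For a family $\mathcal F$ of claims, let $U_{\mathcal F}$ be its union. Call $\mathcal F$ *closed* if $J(x)\in\mathcal F$ for all $x\in U_{\mathcal F}$. Call $J\in\mathcal F$ *exposed* if $P(J)$ meets no other claim in $\mathcal F$. Removing an exposed claim $J$ from a closed family leaves a closed family with union $U_{\mathcal F}\setminus P(J)$.

Start with the family of all claims, and remove exposed claims as long as this is possible without the length of the union dropping below $\tau$. Let $\mathcal F$ be the resulting closed family, and write $\lambda(U_{\mathcal F})=\tau+\varepsilon$ with $\varepsilon\ge0$. Then

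$$\lambda(P(J))>\varepsilon\quad\text{for every exposed } J\in\mathcal F.$$

If $\mathcal F$ consists of a single claim, then $X=U_{\mathcal F}$ has no conflicts, and (1) holds because $k\le2\tau$. So assume that $|\mathcal F|\ge2$.

For every $X\subseteq U_{\mathcal F}$, we have $O(X)\subseteq U(X)\subseteq U_{\mathcal F}$. The second inequality in (1) therefore holds as soon as $O(X)$ avoids a subset of $U_{\mathcal F}$ of length at least $2\varepsilon$. Every overlap of two points in $X$ lies in two distinct claims of $\mathcal F$, so $O(X)$ avoids the block of every exposed claim.

The latest claim $J$ in $\mathcal F$ is exposed. Since claims are not nested, $J$ is not both the leftmost and the rightmost claim in $\mathcal F$. By symmetry, we may assume that the leftmost claim $K=[a,b]$ differs from $J$.

**Case 1: $K$ is exposed.** Take $X=U_{\mathcal F}$. Then $O(X)$ avoids the disjoint blocks $P(J)$ and $P(K)$, each of length more than $\varepsilon$, so (1) holds.

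**Case 2: $K$ is not exposed.** Then some other claim $K'\in\mathcal F$ meets $P(K)$, and $K'$ is later than $K$.

We first show that every other claim of $\mathcal F$ that meets $K$ is later than $K$. Suppose that an earlier claim $K''\in\mathcal F$ meets $K$. As $K$ is leftmost, $K''$ contains $b$ and lies to the right of $P(K)$. Hence $K'$ starts to the right of $a$ and to the left of $K''$. Because $K'$ does not contain $K''$, we get $K'\subseteq K\cup K''$. But then $K'$ would have been deleted from the list, a contradiction.

Now take $X=U_{\mathcal F}\setminus(b,b+\varepsilon]$, so that $\lambda(X)\ge\tau$. Since $\lambda(K)\ge\lambda(J)\ge\lambda(P(J))>\varepsilon$, the interval $[a,a+\varepsilon]$ lies in $K$. It is disjoint from $P(J)$, because $K$ is earlier than $J$.

Consider any $x\in X$ such that $J(x)$ differs from $K$ and meets $K$. Then $J(x)$ is later than $K$, so $x\notin K$, and thus $x>b+\varepsilon$. As $\lambda(J(x))\le b-a$, the claim $J(x)$ avoids $[a,a+\varepsilon]$. Every overlap of two points in $X$ lies in some $J(x)\neq K$ with $x\in X$. Hence $O(X)$ avoids both $[a,a+\varepsilon]$ and $P(J)$, and (1) holds.

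There are at most $nk$ claims, so all steps take polynomial time. ∎

Two overlapping parties show that the fraction $\alpha/2$ is optimal.

**Proposition 6.** *Let $1\le\alpha<2$ and $\beta\ge0$, and let $\gamma\in(\alpha/2,1)$ be rational. There is a VI election in which every committee $(\alpha,\beta)$-represents at most $\gamma n$ voters.*

*Proof.* Choose $n$ such that $\gamma n$ is an integer. Let $k$ candidates be approved by the first $\gamma n$ voters, and $k$ other candidates by the last $\gamma n$ voters. All entitlements are at least $\gamma k-1$. A voter among the first $(1-\gamma)n$ and a voter among the last $(1-\gamma)n$ have disjoint approval sets. If both are $(\alpha,\beta)$-represented, then $\alpha k+2\beta\ge2\gamma k-2$, which fails for large $k$. Hence one of these two groups contains no $(\alpha,\beta)$-represented voter. ∎

### 4.3 Rotating Committees

In a rotation, no voter may be dropped. We therefore color all claimed points with residues so that conflicting points receive distant colors, and let each committee represent a window of consecutive colors.

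A claim is a *peak* if it meets no earlier claim. Peaks are pairwise disjoint, and each peak is its own block. Fix positive integers $q,s,z$ with $z\le s+1$. Partition each peak into $z$ consecutive intervals of equal length, called its *zones* and numbered $0,\dots,z-1$ from left to right.

**Lemma 7.** *There is a coloring $\chi$ of the claimed points by residues modulo $q$ with the following properties.*

1. *Each peak $K$ has an offset $\varphi_K$ such that all points in its zone $t$ have color $\varphi_K+t$.*
2. *If $J=[a,b]$ is not a peak, then all points in $P(J)$ have the same color. This color equals $\chi(a)+s$ if $a$ lies in an earlier claim, and it equals $\chi(b)-s$ if $b$ lies in an earlier claim.*

*Proof.* We color the blocks from the earliest claim to the latest. A peak receives an arbitrary offset. If $J=[a,b]$ is not a peak, then it meets an earlier claim, which contains $a$ or $b$ by Observation 3. If only one endpoint lies in an earlier claim, property (2) prescribes a single color for $P(J)$.

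Suppose that both endpoints lie in earlier claims, and pick $p\in P(J)$. Then $a<p<b$, and every earlier claim lies entirely on one side of $p$. Add a constant to all colors and offsets assigned so far to the right of $p$, chosen so that $\chi(a)+s=\chi(b)-s$. This preserves all conditions established so far, since each of them concerns the points of a single earlier claim. Now give $P(J)$ the color $\chi(a)+s$. ∎

Lemma 7 imposes at most two conditions per claim outside the peaks. The next lemma shows that these conditions control all conflicts.

**Lemma 8.** *If $x<y$ are in conflict, then there is an integer $d$ with $s\le d\le2s$ and $\chi(y)-\chi(x)\equiv d\pmod q$ for which the following holds. If $d=2s$, then the overlap of $x$ and $y$ lies in a single zone $t$ of a peak $K$, and $\chi(y)=\varphi_K+s+t$.*

*Proof.* Let $a$ be the left endpoint of $J(y)$, and let $b$ be the right endpoint of $J(x)$. Then $x<a\le b<y$, and the overlap is $[a,b]$. We first show that one of the following holds:

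1. $J(a)=J(x)$;
2. $J(b)=J(y)$;
3. $a$ and $b$ lie in a common peak that is earlier than both $J(x)$ and $J(y)$.

This statement is symmetric under reflection, so assume that $J(x)$ is earlier than $J(y)$. If (1) fails, then $K=J(a)$ is earlier than both claims. It therefore contains neither $x$ nor $y$, so $K\subseteq(x,y)$. As $K$ is not contained in $J(x)$, it extends beyond $b$, and hence $b\in K$. Suppose that a claim $K'$ earlier than $K$ meets $K$. Then $K'$ contains none of $x,a,y$, so $K'\subseteq(x,a)\subseteq J(x)$ or $K'\subseteq(a,y)\subseteq J(y)$. This contradicts Observation 3. Thus $K$ is a peak, and (3) holds.

We now compute the colors in each of the three cases.

**Case 1: $J(a)=J(x)$.** Here $a$ lies in a claim earlier than $J(y)$, so $\chi(y)=\chi(a)+s$. If $J(x)$ is not a peak, then $\chi(a)=\chi(x)$, and we take $d=s$. If $J(x)$ is a peak $K$, let $x$ and $a$ lie in its zones $t_1\le t_2$, and take $d=s+t_2-t_1$. If $d=2s$, then $t_1=0$ and $t_2=s$, which is the last zone. Hence $[a,b]$ lies in zone $s$, and $\chi(y)=\varphi_K+2s$.

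**Case 2: $J(b)=J(y)$.** Here $\chi(x)=\chi(b)-s$. If $J(y)$ is not a peak, then $\chi(b)=\chi(y)$, and we take $d=s$. If $J(y)$ is a peak $K$, let $b$ and $y$ lie in its zones $t_1\le t_2$, and take $d=s+t_2-t_1$. If $d=2s$, then $t_1=0$ and $t_2=s$. Hence $[a,b]$ lies in zone $0$, and $\chi(y)=\varphi_K+s$.

**Case 3: $a$ and $b$ lie in zones $t_1\le t_2$ of an earlier peak $K$.** Here $\chi(y)=\varphi_K+t_1+s$ and $\chi(x)=\varphi_K+t_2-s$, so we take $d=2s-(t_2-t_1)$. If $d=2s$, then $[a,b]$ lies in zone $t_1=t_2$, and $\chi(y)$ has the required value.

Whenever zones are involved, $0\le t_2-t_1\le z-1\le s$. Thus $s\le d\le2s$ in all cases. ∎

Our two results on rotation follow by choosing the parameters. Let $X^*$ be the set of midpoints of all cells $Q_i$ with $f_i\ge1$. Voters with $f_i=0$ are fully represented by every committee.

**Theorem 9.** *For every VI election, one can find in polynomial time three committees, each providing PJR, such that every voter is fully represented by at least one of them.*

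*Proof.* Take $q=3$ and $s=z=1$. By Lemma 8, conflicting points have different colors. Each of the three color classes $X$ of $X^*$ thus has $O(X)=\emptyset$. Lemma 4 with $\alpha=1$ yields a committee $W$ that fully represents the voters of this class.

To obtain PJR, we use the standard budget argument (Peters and Skowron, 2020). As $O(X)=\emptyset$, the proof of Lemma 4 pays for the members of $W$ with disjoint subsets of $[0,k]$ of length $1$, each covered by the candidate it pays for. While some candidate outside $W$ covers unspent points of total length at least $1$, add it and pay for it in the same way. At most $k$ candidates are bought in total.

Suppose that, in the end, an $\ell$-cohesive group $V$ has $|W\cap\bigcup_{i\in V}A_i|\le\ell-1$. The cells of $V$ have total length at least $\ell$, of which at most $\ell-1$ has been spent. Moreover, some candidate approved by all of $V$ lies outside $W$. This candidate could still have been added, a contradiction. ∎

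**Theorem 10.** *Let $s\ge1$ be an integer, and let $\alpha\ge1+\frac1{s+1}$. Every VI election has $3s-1$ committees, not necessarily distinct, such that every voter is $\alpha$-represented by at least $s$ of them. They can be found in time polynomial in $s$ and the input size.*

*Proof.* Take $q=3s-1$ and $z=s+1$. For each residue $j$ modulo $q$, let
$$X_j=\bigl\{x\in X^*:\chi(x)\in\{j,j+1,\dots,j+s-1\}\bigr\}.$$
Every point of $X^*$ lies in exactly $s$ of these sets. By Lemma 4, it suffices to show that $\lambda(U(X_j))+\lambda(O(X_j))\le\alpha k$ for each $j$.

Let $x<y$ be conflicting points of $X_j$, and let $d$ be as in Lemma 8. Write $\chi(x)=j+e_x$ and $\chi(y)=j+e_y$ with integers $0\le e_x,e_y\le s-1$. The integer $d+e_x-e_y$ is divisible by $3s-1$ and lies between $1$ and $3s-1$. It therefore equals $3s-1$, which forces $d=2s$, $e_x=s-1$, and $e_y=0$.

By Lemma 8, the overlap of $x$ and $y$ lies in a zone $t$ of a peak $K$ with
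$$\varphi_K+s+t\equiv j\pmod{3s-1}.$$
Since $s+1\le3s-1$, each peak has at most one zone satisfying this congruence. Hence $O(X_j)$ is contained in a union of zones, at most one from each peak. The peaks are disjoint subsets of $[0,k]$, so $\lambda(O(X_j))\le k/(s+1)$. Together with $\lambda(U(X_j))\le k$, this gives the required bound. ∎

It remains to show that no lottery does better. The following construction generalizes Example 1, which corresponds to $s=2$.

**Theorem 11.** *Let $s\ge1$ be an integer, let $1\le\alpha<1+\frac1s$, and let $\beta\ge0$. There is a VI election with $3s-1$ distinguished voters such that every committee $(\alpha,\beta)$-represents at most $s$ of them.*

*Proof.* Let $k$ be a multiple of $s$ so large that
$$\alpha k+2\beta<\Bigl(1+\frac1s\Bigr)k-2. \tag{2}$$
The distinguished voters are $u_1,\dots,u_s$, $v_1,\dots,v_s$, and $w_1,\dots,w_{s-1}$. There are also $s$ groups $B_1,\dots,B_s$ of $3k$ voters each, so $n=3sk+3s-1$. The voters are ordered as
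$$u_1,\dots,u_s,\ B_1,v_1,\ B_2,v_2,\ \dots,\ B_s,v_s,\ w_1,\dots,w_{s-1}.$$
The candidates form parties of $k$ candidates each:

- for $j\in[s]$, party $L_j$ is approved by the voters from $u_j$ to the end of $B_j$;
- party $M$ is approved by the voters from the start of $B_1$ to $v_s$;
- for $j\in[s-1]$, party $R_j$ is approved by the voters from the start of $B_{j+1}$ to $w_j$.

This profile satisfies VI. For $j\in[s]$, we have
$$\Bigl(\frac{jk}{s}-1\Bigr)\frac nk=3kj+\frac{j(3s-1)}{s}-\frac nk\le 3kj+(3s-1)-3s<3kj .$$
Hence every supporter of a party that is approved by $j$ of the groups $B_1,\dots,B_s$ has entitlement at least $jk/s-1$. For the distinguished voters, we obtain the following.

| Voter | Approved parties | Entitlement at least |
|---|---|---|
| $u_j$ | $L_1,\dots,L_j$ | $jk/s-1$ |
| $v_j$ | $L_{j+1},\dots,L_s,\ M,\ R_1,\dots,R_{j-1}$ | $k-1$ |
| $w_j$ | $R_j,\dots,R_{s-1}$ | $(s-j)k/s-1$ |

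Consider the pairs
$$\{u_j,v_{j'}\}\text{ with } j\le j',\qquad \{v_j,w_{j'}\}\text{ with } j\le j',\qquad \{u_j,w_{j'}\}\text{ with } j>j' .$$
In each of them, the two voters have disjoint approval sets, and their entitlements sum to at least $(1+\frac1s)k-2$. By (2), no committee $(\alpha,\beta)$-represents both.

Give $u_j$, $v_j$, and $w_j$ the labels $j$, $s+j$, and $2s+j$, respectively. The listed pairs are exactly those whose labels differ by one of $s,\dots,2s-1$. This set of differences is closed under negation modulo $3s-1$, so we may read the labels modulo $3s-1$. The resulting graph is an Andrásfai graph, and we bound its independent sets by the usual circle argument (Katona, 1972).

Suppose that the voter with label $r$ is $(\alpha,\beta)$-represented. Then every other such distinguished voter has a label in one of the pairs $\{r+e-s,\ r+e\}$ with $e\in[s-1]$. The two labels in each pair differ by $s$, so at most one of them is represented. In total, at most $1+(s-1)=s$ distinguished voters are $(\alpha,\beta)$-represented. ∎

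*Proof of Theorem 2.* Theorem 5 and Proposition 6 give $\sigma(\alpha)=\alpha/2$ for $1\le\alpha<2$. Uniform lotteries over the committees from Theorems 9 and 10 give $\rho(1)\ge1/3$, and $\rho(\alpha)\ge s/(3s-1)$ for $\alpha\ge1+\frac1{s+1}$. Averaging over the distinguished voters in Theorem 11 gives $\rho(\alpha)\le s/(3s-1)$ for $\alpha<1+\frac1s$. For $\alpha=1$, this bound applies to every $s$, and hence $\rho(1)\le1/3$. ∎

## 5 Discussion

On voter interval profiles, individual entitlements can be honored in full, either for half of the voters at once or for every voter one third of the time. On candidate interval profiles, no constant guarantee of either kind is possible. The contrast between the two domains found by Brill et al. thus persists when voters take turns.

The factor $\alpha$ can also be read as a number of extra seats. Running Algorithm 1 with $\alpha=1$ on the sets constructed in Theorems 5 and 10 gives full representation with at most $\alpha k$ seats, where entitlements are still computed for $k$ seats. For example, two alternating committees of size at most $3k/2$ fully represent every voter of a VI election every other term. The elections in Theorem 11 with $s=2$ show that $3/2$ cannot be replaced by a smaller constant.

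Two questions remain open. First, can the three committees in Theorem 9 be chosen to provide extended justified representation rather than PJR? Second, our impossibility results on VI profiles use entitlements comparable to $k$. Which fraction of the voters can be fully represented when all entitlements are small relative to the committee size?
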